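# Completing Incomplete Büchi Automata with silent transitions: a P versus NP-complete dichotomy for every ω-regular claim

Claude

*Autonomous unpublished manuscript*

In top-down development the control flow of a system is drawn first, and its parts are left as black boxes to be designed later. Menghi, Spoletini and Ghezzi [1] model such designs as Incomplete Büchi Automata (IBAs). When their model checker finds a claim *possibly* satisfied, they derive a constraint for the developer of each box. This verdict does not say whether the design can be finished. Boxes that never return control always meet such a claim, while working boxes may face incompatible demands.

This report classifies, for every fixed ω-regular claim, the problem of deciding whether the boxes have working replacements that together satisfy the claim. Two meanings of "working" are considered: every entry of a box leads to every exit, or every entry leads to some exit. For each meaning, **the problem is in P or NP-complete, according to a decidable condition on the claim**. In the polynomial cases, maximal contracts for independent developers can also be computed in polynomial time. Throughout, boxes may use the whole alphabet, and designs may contain silent transitions, which the hardness proofs use.

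Section 1 defines the problems and states the main theorem. Section 2 treats the first meaning. It reduces completion to a finite-domain constraint satisfaction problem, even for liveness claims, and shows that every such constraint problem is equivalent to a completion problem. Section 3 treats the second meaning, where the dividing line is different. Section 4 computes the contracts.

## 1 Modeling the completion problem

Section 1.1 defines the two completion problems. Section 1.2 abstracts the claim into a finite monoid, and Section 1.3 restates the problems on graphs.

### 1.1 Completing incomplete models

**Definition 1.1 (Incomplete Büchi Automaton).** An IBA is a tuple $\mathcal M=\langle\Sigma,R,B,Q,\Delta,Q^0,F\rangle$, where:

- $\Sigma$ is a finite alphabet;
- the finite set $Q$ is partitioned into regular states $R$ and boxes $B$;
- $\Delta\subseteq Q\times(\Sigma\cup\{\varepsilon\})\times Q$, and no transition has boxes at both ends;
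- $Q^0,F\subseteq R$ are the initial and the accepting states.

The transitions into a box are its *entries*, and those out of it are its *exits*. Every box has at least one exit.

Silent ($\varepsilon$) transitions are an addition to the model of [1]. An initial box, or a transition between boxes, is modeled here by inserting a regular state and a silent transition. Accepting boxes are omitted, since accepting states inside a replacement can only add behaviors and never help to satisfy a claim.

**Definition 1.2 (Replacement and implementation).** A *replacement* of a box $b$ consists of finitely many new regular states, none initial or accepting, and transitions between them labeled in $\Sigma\cup\{\varepsilon\}$. Each entry $(q,a,b)$ becomes one or more transitions $(q,a,r)$, and each exit $(b,a',q')$ becomes one or more transitions $(r',a',q')$, where $r,r'$ are new states. The replacement *connects* this entry to this exit by $w\in\Sigma^*$ if a path inside it, from such an $r$ to such an $r'$, spells $w$. It is

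- *total* if it connects every entry to every exit;
- *non-blocking* if it connects every entry to some exit.

An *implementation* $\mathcal N$ is obtained by replacing all boxes. Its language $\mathcal L(\mathcal N)$ consists of the infinite words spelled by runs from $Q^0$ that visit $F$ infinitely often.

Informally, total replacements keep every path of the design. Non-blocking replacements may discard exits, but may not leave an entry without a way out. A developer can check either condition on a single replacement.

**Definition 1.3 (Completion problems).** Fix an ω-regular *claim* $\varphi\subseteq\Sigma^\omega$, for example an LTL formula. The problem $\mathrm{Tot}(\varphi)$ asks whether a given IBA over $\Sigma$ has an implementation $\mathcal N$ with total replacements and $\mathcal L(\mathcal N)\subseteq\varphi$. The problem $\mathrm{NB}(\varphi)$ asks the same for non-blocking replacements.

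**Theorem 1.1 (Completion dichotomy).** *For every ω-regular claim $\varphi$, and for IBAs with silent transitions as in Definition 1.1:*

1. *$\mathrm{Tot}(\varphi)$ is in P if the finite structure $\mathbb A_\varphi$ of Definition 2.1 has a Siggers polymorphism, and is NP-complete otherwise;*
2. *$\mathrm{NB}(\varphi)$ is in P if $\varphi$ is mergeable in the sense of Definition 3.1, and is NP-complete otherwise.*

*Both conditions are decidable, given a Büchi automaton or an LTL formula for $\varphi$.*

The polynomials depend on $\varphi$. The theorem does not cover boxes with restricted alphabets, or boxes that must share one replacement.

These problems are analogues for IBAs of the generalized model checking problem that underlies the thorough semantics of Bruns and Godefroid [2]. For partial Kripke structures, that problem is polynomial for every fixed LTL formula [3]. Substituting languages for variables so as to stay inside a regular language goes back to Conway [4], and is decidable for infinite words and trees as well [5]. Those results do not classify individual target languages.

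The closest work is by Calvanese, De Giacomo, Lenzerini and Vardi [6]. They relate the choice of words for unknown edges to constraint satisfaction, for conditions on *finite* paths. Their propagation of sets of states along edges does not capture liveness. The main new step for part 1 is Lemma 2.1, which expresses the condition on infinite paths with finitely many values per state.

### 1.2 Modeling the claim

Let $\Gamma=\Sigma\cup\{\sharp\}$, where the new letter $\sharp$ records a visit to an accepting state.

**Definition 1.4 (Good and bad words).** A word over $\Gamma$ is *bad* if it contains infinitely many $\sharp$, and erasing them leaves an infinite word outside $\varphi$. Every other finite or infinite word is *good*.

Erasing some occurrences of $\sharp$ from a good word leaves it good.

Fix a Büchi automaton for the bad words. Following Büchi [7], the *type* $h(u)$ of a nonempty word $u\in\Gamma^*$ records two facts for each pair of states: whether $u$ leads from one to the other, and whether it can do so through an accepting state. The empty word has a separate type $1$. The types form a computable finite monoid $T$, and $h:\Gamma^*\to T$ is a surjective morphism.

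Whether $u_0u_1\cdots$ is good depends only on $h(u_0),h(u_1),\ldots$, so we may speak of good sequences of types. Goodness is unchanged when finite blocks of consecutive terms are replaced by their products. We write $st^\omega$ for the sequence $s,t,t,\ldots$.

### 1.3 Sketches

**Definition 1.5 (Sketch).** A *sketch* has finitely many vertices, some of them initial, and finitely many *links* of two kinds:

- *edges* $(x,t,y)$, with $t\in T$;
- *gaps* $(x,S)$, where $S$ is a nonempty set of vertices called *options*.

It is *simple* if every gap has one option. Such a gap is written $x\leadsto y$. A *filling* replaces each gap $(x,S)$ by one edge $(x,t,y)$ with $t\in T$ and $y\in S$. The filling, or the resulting graph, is *correct* if every infinite path from an initial vertex has a good sequence of labels. A sketch with a correct filling is *fillable*.

Paths may repeat vertices. The type of a finite path is the product of its labels.

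**Lemma 1.1 (Lassos).** *In a finite graph labeled by $T$, every infinite path can be cut into a finite path to some vertex $x$, followed by nonempty closed paths at $x$ that all have the same type.*

*Proof.* Color each pair of positions $i<j$ by the vertex at $i$ and the type of the segment from $i$ to $j$. Cut the path at an infinite homogeneous set of positions, which exists by Ramsey's theorem. ∎

A filling can therefore be checked in polynomial time, by reachability in the product of the graph with $T$. So fillability is in NP.

**Lemma 1.2 (Translation correctness).** *$\mathrm{Tot}(\varphi)$ is polynomial-time equivalent to fillability of simple sketches, and $\mathrm{NB}(\varphi)$ to fillability of arbitrary sketches.*

*Proof.* Given $\mathcal M$, take as vertices its regular states, entries and exits, with initial set $Q^0$. Put $\mu(q)=\sharp$ for $q\in F$ and $\mu(q)=\varepsilon$ otherwise. Add the following edges:

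- $(q,h(\mu(q)a),q')$ for a transition $(q,a,q')$ between regular states;
- $(q,h(\mu(q)a),\delta)$ for an entry $\delta=(q,a,b)$;
- $(\delta',h(a),q')$ for an exit $\delta'=(b,a,q')$.

For $\mathrm{Tot}$, add a gap from each entry to each exit of the same box. For $\mathrm{NB}$, give each entry one gap whose options are the exits of its box.

If an implementation of the required kind satisfies $\varphi$, fill the gaps with types of connecting words. Every infinite path then describes a run of the implementation, so it is good.

Conversely, given a correct filling, choose a word of each selected type and erase its $\sharp$ letters. The filling remains correct. Build the replacements from disjoint chains of states, one per gap, that spell these words. Attach unused exits to an unreachable state. Every infinite run now follows a path of the filled sketch, so the implementation satisfies $\varphi$.

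For the opposite reduction, turn each vertex into a non-accepting regular state. Turn each edge into a chain spelling a fixed word of its type, where $\sharp$ is a silent visit to a new accepting state. Turn each gap into a box with one silent entry and a silent exit to each option. The sketch of this IBA is the original sketch with its links subdivided. ∎

## 2 Checking total completability

For a finite relational structure $\mathbb A$, the problem $\mathrm{CSP}(\mathbb A)$ asks whether given variables can take values in its domain so that given tuples of them lie in specified relations. A *polymorphism* is an operation on the domain that preserves every relation when applied coordinatewise. A four-argument polymorphism $f$ is *Siggers* if $f(a,r,e,a)=f(r,a,r,e)$ for all $a,r,e$.

**Theorem 2.1 (Bulatov [8] and Zhuk [9], with the hardness criterion of [10, 11, 12]).** *Let $\mathbb A$ be a finite structure with finitely many relations. Then $\mathrm{CSP}(\mathbb A)$ is in P if $\mathbb A$ has a Siggers polymorphism, and is NP-complete otherwise.*

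Section 2.1 reduces $\mathrm{Tot}(\varphi)$ to such a problem. Section 2.2 transfers hardness back. Section 2.3 shows that all such problems occur. All sketches in this section are simple.

### 2.1 The template of a claim

A liveness claim constrains the gaps on each cycle jointly, and there may be exponentially many cycles. We use the fact that a box can imitate a detour through the rest of the design. In each strongly connected component, every gap will behave as if it walked to one common *hub* and then walked on to its target. Only the types of paths to and from the hub then matter. This use of long moves is related to positional strategies in Banach–Mazur games [13].

**Definition 2.1 (Template).** The domain $D$ of $\mathbb A_\varphi$ consists of the tuples $(C,W,X,Y)$ of subsets of $T$ such that:

1. $W$ is a submonoid, $CW\subseteq C$, and $cw^\omega$ is good for all $c\in C$ and $w\in W$;
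2. there are $\alpha,\beta\in T$ with
$$X\alpha\subseteq C,\qquad Y\alpha\subseteq W,\qquad C\beta\subseteq X,\qquad W\beta\subseteq Y.$$

For $d=(C,W,X,Y)$, $d'=(C',W',X',Y')$ and $t\in T$, the relations are as follows.

| Relation | Condition |
|---|---|
| $\mathrm{Init}(d)$ | $1\in X$ |
| $\mathrm{Tail}_t(d)$ | $st^\omega$ is good for all $s\in X$ |
| $\mathrm{Out}_t(d,d')$ | $Xt\subseteq X'$ |
| $\mathrm{Out}_*(d,d')$ | $Xu\subseteq X'$ for some $u\in T$ |
| $\mathrm{In}_t(d,d')$ | $(C,W)=(C',W')$, $Xt\subseteq X'$ and $Yt\subseteq Y'$ |
| $\mathrm{In}_*(d,d')$ | $(C,W)=(C',W')$ |

Informally, $C$ describes the paths from an initial vertex to the hub, and $W$ the closed paths at the hub. The sets $X$ and $Y$ describe the paths to the current vertex from an initial vertex and from the hub, respectively.

**Definition 2.2 (Instance of a sketch).** A link of a simple sketch $G$ is *inner* if its ends lie in one strongly connected component of the graph of all links, and *outer* otherwise. The instance $J(G)$ of $\mathrm{CSP}(\mathbb A_\varphi)$ has the vertices as variables, and the following constraints:

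- $\mathrm{Init}(x)$ for each initial vertex $x$;
- $\mathrm{In}_t(x,y)$ or $\mathrm{Out}_t(x,y)$ for each inner or outer edge $(x,t,y)$, respectively;
- $\mathrm{In}_*(x,y)$ or $\mathrm{Out}_*(x,y)$ for each inner or outer gap $x\leadsto y$, respectively;
- $\mathrm{Tail}_t(x)$ whenever some nonempty closed path at $x$ uses no gap and has type $t$.

This instance can be computed in polynomial time.

**Lemma 2.1 (Template correctness).** *A simple sketch $G$ is fillable if and only if $J(G)$ is satisfiable.*

*Proof.* ($\Rightarrow$) Fix a correct filling, and choose a hub $r$ in each component. For a vertex $x$ in the component of $r$, take the following sets of types of paths in the filled graph, empty paths included:

- $C$, from an initial vertex to $r$;
- $W$, from $r$ to $r$;
- $X$, from an initial vertex to $x$;
- $Y$, from $r$ to $x$.

Condition 1 of Definition 2.1 follows from concatenation of paths and from correctness. Condition 2 holds with the type $\alpha$ of a path from $x$ to $r$ and the type $\beta$ of a path back. The Tail constraints follow from correctness, and the other constraints follow directly from the definition of the four sets.

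($\Leftarrow$) Fix a solution. Write $X_x,Y_x$ for the last two sets at $x$, and choose witnesses $\alpha_x,\beta_x$ for condition 2. The In constraints make $(C,W)$ constant on each component. Fill each outer gap with a type given by $\mathrm{Out}_*$. Fill each inner gap $x\leadsto y$ with $\alpha_x\beta_y$.

For an inner gap we have $X_x\alpha_x\beta_y\subseteq C\beta_y\subseteq X_y$. Hence every edge $(x,t,y)$ of the filled graph satisfies $X_xt\subseteq X_y$. By induction, every path from an initial vertex to $x$ has its type in $X_x$.

Consider an infinite path from an initial vertex. Suppose first that it crosses gaps only finitely often. Apply Lemma 1.1 to a suffix without gaps. The whole path regroups as $st^\omega$, where $s\in X_x$ and $\mathrm{Tail}_t(x)$ is a constraint. So it is good.

Otherwise the path eventually stays in one component, where it crosses inner gaps infinitely often. Cut its label sequence at each of these crossings, between the factors $\alpha$ and $\beta$. The first piece has its type in some $X_x\alpha_x\subseteq C$. Every later piece has the form
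$$\beta_y\,t_1\cdots t_k\,\alpha_x,$$
where $t_1,\ldots,t_k$ label a path of inner edges from $y$ to $x$. Since $1\in W$, we have $\beta_y\in Y_y$. The In constraints give $\beta_yt_1\cdots t_k\in Y_x$, so the piece has its type in $Y_x\alpha_x\subseteq W$.

Now apply Lemma 1.1 to the sequence of later pieces, viewed as a path in a one-vertex graph. The whole sequence regroups as $cw^\omega$ with $c\in CW\subseteq C$ and $w\in W$. It is good by condition 1. ∎

### 2.2 Transferring hardness

Lemma 2.1 alone gives no dichotomy, because only special instances have the form $J(G)$. The next proof shows that these instances are already hard. Its first step is a two-level version of the fact that hard digraph constraint problems stay hard on acyclic inputs, due to Guzmán-Pro and Martin [14].

**Lemma 2.2 (Total completion hardness).** *If $\mathbb A_\varphi$ has no Siggers polymorphism, fillability of simple sketches is NP-hard.*

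*Proof.* Let $n$ exceed the number of four-argument operations on $D$, and let $\Lambda=\{1,\ldots,n\}^2$ be a set of *levels*. Define a structure $\mathbb A'$ on $D\times\Lambda$. Each relation of $\mathbb A_\varphi$ keeps its condition on the $D$-components. The binary relations also impose a condition on the levels $(i,j)$ and $(i',j')$ of their arguments:

- $\mathrm{In}_t$ requires $i=i'$ and $j<j'$;
- $\mathrm{In}_*$ requires $i=i'$;
- $\mathrm{Out}_t$ and $\mathrm{Out}_*$ require $i<i'$.

In addition, each set $D\times\{\lambda\}$ is a unary relation.

Suppose that $\mathbb A'$ has a Siggers polymorphism. On each level it induces an operation $f_{i,j}$ on $D$ that satisfies the Siggers identity. For each $i$ there are $j<j'$ with $f_{i,j}=f_{i,j'}$. This common operation $f_i$ preserves the unary relations and the In relations of $\mathbb A_\varphi$. There are also $i<i'$ with $f_i=f_{i'}$, and this operation preserves the Out relations as well. That contradicts the hypothesis. By Theorem 2.1, $\mathrm{CSP}(\mathbb A')$ is NP-complete.

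An instance of $\mathrm{CSP}(\mathbb A')$ consists of an instance $J$ of $\mathrm{CSP}(\mathbb A_\varphi)$ and an independent system on the levels. The latter contains only equalities, strict inequalities and constants, so it can be solved in polynomial time. If it has no solution, output a fixed unfillable sketch. One exists, since otherwise all words would be good and the constant operation with value $(T,T,T,T)$ would be a Siggers polymorphism.

If levels exist, build a sketch $G$ on the variables of $J$:

- $\mathrm{Init}(x)$ makes $x$ initial;
- $\mathrm{In}_t(x,y)$ and $\mathrm{Out}_t(x,y)$ give an edge $(x,t,y)$;
- $\mathrm{In}_*(x,y)$ and $\mathrm{Out}_*(x,y)$ give a gap $x\leadsto y$;
- every In constraint on $(x,y)$ also gives a backward gap $y\leadsto x$;
- $\mathrm{Tail}_t(x)$ gives a new vertex $z$ with edges $(x,1,z)$ and $(z,t,z)$.

Links that come from In constraints are inner, because of the backward gaps. Links that come from Out constraints are outer, because they increase the first level coordinate and no link decreases it. Edges between variables increase the level lexicographically, so the only nonempty closed paths without gaps are at the new vertices.

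Thus $J(G)$ differs from $J$ in two ways. First, it has constraints $\mathrm{In}_*(y,x)$ for the backward gaps, and these follow from the In constraints on $(x,y)$. Second, each $\mathrm{Tail}_t(x)$ is replaced by
$$\mathrm{Out}_1(x,z),\qquad \mathrm{In}_t(z,z),\qquad \mathrm{Tail}_{t^k}(z)\quad(k\ge1).$$
These imply $\mathrm{Tail}_t(x)$. Conversely, suppose that $\mathrm{Tail}_t(x)$ holds, and put $W=\{t^k:k\ge0\}$. The tuple $(X_xW,W,X_xW,W)$ belongs to $D$, with $\alpha=\beta=1$, and satisfies the displayed constraints as the value of $z$.

So $J(G)$ is satisfiable exactly when $J$ is. Lemma 2.1 completes the reduction. ∎

*Proof of Theorem 1.1, part 1.* By Lemma 1.2 it suffices to consider simple sketches, whose fillability is in NP. If $\mathbb A_\varphi$ has a Siggers polymorphism, compute $J(G)$ and apply Lemma 2.1 and Theorem 2.1. Otherwise apply Lemma 2.2. The structure $\mathbb A_\varphi$ is finite and computable, so the condition can be decided by trying all four-argument operations. ∎

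### 2.3 Encoding constraint problems as claims

Every finite-domain constraint problem is polynomial-time equivalent to one whose structure contains all singleton unary relations [10]. The next theorem, in the spirit of the finite-path reductions of [6], encodes each of these. Its proof does not use Theorem 2.1. Consequently, the dichotomy for total completion implies the full dichotomy for finite-domain constraint problems.

**Theorem 2.2 (Every constraint problem occurs).** *For every finite structure $\mathbb H$ with finitely many relations, including all singleton unary relations, there is an LTL safety claim $\varphi$ such that $\mathrm{Tot}(\varphi)$ and $\mathrm{CSP}(\mathbb H)$ are polynomial-time equivalent.*

*Proof.* The alphabet has four kinds of letters:

- *values* $a$ of $\mathbb H$;
- *markers* $(\rho,i)$, for each relation $\rho$ and coordinate $i$, and a free marker $\star$;
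- *tuples* $(\rho,\bar a)$ with $\bar a\in\rho$;
- a padding letter $\square$.

The claim consists of the words $a\,m\,(\rho,\bar a)\,\square^\omega$ in which either $m=\star$, or $m=(\rho,i)$ and $a_i=a$. This finite set of words is an LTL safety property. As in Lemma 1.2, we may work with sketches whose edges carry a label in $\Gamma\cup\{\varepsilon\}$ and whose gaps are filled with words over $\Sigma$.

*From constraints to sketches.* Take an initial vertex $\iota$, one vertex per variable, one vertex per constraint, and a vertex $z$ on a cycle spelling $\square\sharp$. Add gaps $\iota\leadsto x$ for variables $x$ and $c\leadsto z$ for constraints $c$. For $c=\rho(x_1,\ldots,x_k)$, add edges $(x_i,(\rho,i),c)$.

In words of $\varphi$, markers occur only in the second position. A filling is therefore correct exactly when each constrained variable receives one value, and each constraint receives a matching tuple followed by any amount of padding.

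*From sketches to constraints.* Call a vertex *useful* if it is reachable from an initial vertex and can reach a closed path containing a $\sharp$-edge and a $\Sigma$-edge. Gaps count as links here. If gaps into the other vertices are filled with $\varepsilon$, every path from an initial vertex that visits them is good. So we delete all vertices that are not useful.

Every finite path now extends to one with infinitely many $\sharp$ and infinitely many letters of $\Sigma$. A filling is correct exactly when every finite path from an initial vertex spells, ignoring $\sharp$, a prefix of a word of $\varphi$.

The *phase* of such a prefix $u$ is $\min(|u|,3)$. In a correct filling all paths to a given vertex have the same phase, because they have a common continuation. The phases of the vertices obey the following rules:

- initial vertices have phase $0$;
- the phase is constant along $\varepsilon$-edges and $\sharp$-edges, and does not decrease along gaps;
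- the ends of a value, marker, tuple or padding edge have phases $(0,1)$, $(1,2)$, $(2,3)$ or $(3,3)$, respectively.

Reject if these rules have no solution. Otherwise compute their least solution $\mathrm{lo}$ and their greatest solution $\mathrm{hi}$ by propagation. Put $\mathrm{ph}(x)=\mathrm{lo}(x)$ if $\mathrm{hi}(x)\le1$, and $\mathrm{ph}(x)=\mathrm{hi}(x)$ otherwise. This is again a solution. A vertex with $\mathrm{ph}=1$ has phase $1$ in every solution. A vertex with $\mathrm{ph}=2$ that is reachable from the end of a marker edge has phase $2$ in every solution.

With respect to $\mathrm{ph}$, call links from phase $0$ to phase $1$ *sources*, and links from phase $2$ to phase $3$ *sinks*. We seek a value for each source and a tuple for each sink, where edges must receive their own labels. Consider any path made of a source, links within phase $1$, an edge labeled $(\rho,i)$, links within phase $2$, and a sink. We require the sink to receive some $(\rho,\bar a)$ in which $a_i$ is the value of the source.

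These requirements can be listed by reachability. Reject if they, or an edge label, prescribe two different relations for one sink. Otherwise they form an instance of $\mathrm{CSP}(\mathbb H)$: equalities are expressed by identifying variables, and edge labels by singleton relations.

Given a solution, fill each gap from phase $i$ to phase $j$ with $j-i$ letters of the appropriate kinds. Use the solution at sources and sinks, $\star$ for every marker, and arbitrary letters elsewhere. A path that reads a marker other than $\star$ reads it on an edge, so its value and tuple are covered by a requirement. The filling is correct.

Conversely, take a correct filling. Give each source the value spelled by some path from an initial vertex that ends with that source. Give each constrained sink the first letter of $\Sigma$ on some path that starts with that sink and contains such a letter. For any requirement, the part between the source and the sink spells only $(\rho,i)$, since its phases are forced. Concatenating the three paths gives a prefix of a word of $\varphi$, so the requirement holds. ∎

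## 3 Checking non-blocking completability

When boxes may choose their exits, the question becomes whether two callers can make incompatible demands on one entry. Section 3.1 formalizes this and shows that it is decidable. Section 3.2 proves that one such conflict causes NP-hardness. Section 3.3 gives a polynomial algorithm when there is none.

### 3.1 Mergeable claims

Move each gap $(x,S)$ to a new vertex $p$, and add the edge $(x,1,p)$. We may thus assume that the source of every gap has no other outgoing link and is not an option of any gap. Such a source is called a *port*. All sketches in this section have this form.

We also use *flattening*. First add a new vertex $\iota$ as the only initial vertex, with edges labeled $1$ to the old initial vertices. Call $\iota$ and the options *starts*. For a start $a$ and a port $q$, define:

- $K_a(q)$, the set of types of gap-free paths from $a$ to $q$;
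- $Z_a$, the set of pairs $(s,t)$ such that a gap-free path of type $s$ leads from $a$ to a vertex with a nonempty gap-free closed path of type $t$.

Keep only the starts, ports and gaps. Add an edge $(a,k,q)$ for each $k\in K_a(q)$. For each $(s,t)\in Z_a$, add a *lasso* of $a$, which is a new vertex $z$ with edges $(a,s,z)$ and $(z,t,z)$. Cutting paths at ports and applying Lemma 1.1 shows that the correct fillings are unchanged. Flattening takes polynomial time.

**Definition 3.1 (Tests and mergeability).** A *test* is a sketch with three distinct marked ports $p_1,p_2,v$. Each $p_i$ has a single option $e_i$, which is not initial, has no incoming edge and is an option of no other port.

The *split* of the test replaces $v$ by two ports $v_1,v_2$. Both have the options of $v$, and both are initial if $v$ is. Edges from $e_i$ to $v$ go to $v_i$ only. Every other edge into $v$ is duplicated and goes to both.

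The test *fails* if its split is fillable and the test itself is not. The claim is *mergeable* if no test fails.

For example, let $\varphi$ say that *acq* and *rel* alternate, starting with *acq*, over the alphabet $\{acq,rel,idle\}$. Make $p_1,p_2$ initial. Let $e_1$ and $e_2$ reach $v$ by *acq* and *rel*, respectively, and let the only option of $v$ continue with $acq\,(\sharp\,idle)^\omega$. The split is filled correctly by putting *rel* at $v_1$, *acq* at $p_2$, and $\varepsilon$ elsewhere. In the test, the word at $v$ would need both an odd and an even number of lock operations. So this claim is not mergeable.

The same claim has a polynomial total completion problem. Keep only the useful vertices, as in Theorem 2.2. Each vertex that can reach a lock operation on an edge must be reached in a single lock state. Edges impose only equalities and constants on these states, and gaps impose nothing.

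Splitting one vertex at a time is a familiar method for studying positional strategies [15, 16]. Mergeability is nevertheless different from positionality. The claim $\mathbf{GF}a\wedge\mathbf{GF}b$ is not positional, but it is mergeable: put the word $ab$ in every gap, and give $v$ the option chosen by a reachable copy $v_i$, if there is one.

**Lemma 3.1 (Mergeability is decidable).** *If some test fails, then one with at most $8+5|T|+5|T|^2$ vertices fails.*

*Proof.* Fix a correct filling of the split of a failing test. Replace the gaps at all ports other than $p_1,p_2,v$ by their chosen edges. Keep only the options of $v$ chosen by $v_1$ and $v_2$. The test still fails.

Flatten it, with one change. A path from a start to $v$ that is not a single edge leaving $e_1$ or $e_2$ is represented by two edges through a new vertex, labeled by its type and by $1$. Such a path reaches both copies of $v$ in the split, before and after flattening. Hence the correct fillings of the test and of its split are unchanged.

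There remain three ports, at most five starts, at most $5|T|$ subdividing vertices and at most $5|T|^2$ lassos. ∎

### 3.2 Hardness from a failing test

**Lemma 3.2 (Non-blocking completion hardness).** *If $\varphi$ is not mergeable, fillability is NP-hard.*

*Proof.* Fix a failing test. We reduce from hypergraph two-coloring [17]. The input is a set $U$ and a nonempty family $\mathcal E$ of nonempty subsets. The question is whether $U$ has a two-coloring in which every $E\in\mathcal E$ contains both colors.

Make copies $v^x,e_1^x,e_2^x$ for $x\in U$, and copies $p_1^E,p_2^E$ for $E\in\mathcal E$. Keep one copy of every other vertex. Copies of initial vertices are initial. An edge $(a,t,b)$ gives edges from every copy of $a$ to every copy of $b$, except that $(e_i,t,v)$ gives only the edges $(e_i^x,t,v^x)$. The options of $p_i^E$ are the vertices $e_i^x$ with $x\in E$. All other ports keep their options.

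Suppose that $c:U\to\{1,2\}$ is a valid coloring, and fix a correct filling of the split. Fill $v^x$ like $v_{c(x)}$. Give $p_i^E$ the type used at $p_i$ and an option $e_i^x$ with $c(x)=i$. Fill the other ports as in the split. Then $e_i^x$ is reachable only if $c(x)=i$. Mapping $v^x$ to $v_{c(x)}$, and every other copy to its original, sends each path from an initial vertex to one in the filled split with the same labels. So the filling is correct.

Conversely, take a correct filling. Let $U_i$ be the set of $x$ such that some $p_i^E$ chooses $e_i^x$. Both $U_1$ and $U_2$ meet every member of $\mathcal E$. Suppose that $x$ lies in both, as witnessed by $E_1$ and $E_2$. The vertices $v^x,e_1^x,e_2^x,p_1^{E_1},p_2^{E_2}$, together with the uncopied vertices, then carry a correct filling of the test. This is impossible. So $U_1$ and $U_2$ are disjoint, and $U_1$ and its complement form a valid coloring. ∎

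### 3.3 The checking procedure

Flatten the input sketch, and let $V$ be its set of ports. Reject if a lasso of $\iota$ is bad. Otherwise accept if $V$ is empty. In the remaining case, accept exactly when Eve wins the following game.

**Definition 3.2 (Completion game).** In round $i$, Adam names any port $q_i$. Eve answers with one of its options $o_i$ and a type $u_i$. Eve wins if every sequence of either form
$$k,\ u_j,\ k_j,\ u_{j+1},\ k_{j+1},\ \ldots\qquad\text{or}\qquad k,\ u_j,\ k_j,\ \ldots,\ k_{l-1},\ u_l,\ s,\ t,\ t,\ \ldots$$
is good. Here $j\le l$ are arbitrary rounds, $k\in K_\iota(q_j)$, $(s,t)\in Z_{o_l}$, and each $k_i$ that occurs belongs to $K_{o_i}(q_{i+1})$.

Informally, Eve fills the sketch but may change her answer at every visit, depending on the ports named so far.

The winning condition depends only on the sequence of tuples $(K_\iota(q_i),u_i,Z_{o_i},K_{o_i}(q_{i+1}))$, which come from a fixed finite alphabet. It is ω-regular, because a Büchi automaton depending only on $\varphi$ can guess a bad sequence. The product of the game with a fixed deterministic parity automaton has polynomial size and a fixed number of priorities. Hence the game is solvable in polynomial time, and its winner has a finite-memory winning strategy [18].

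**Lemma 3.3 (Game correctness).** *Let $\varphi$ be mergeable. A flattened sketch with at least one port, and with no bad lasso at $\iota$, is fillable if and only if Eve wins.*

*Proof.* ($\Rightarrow$) Eve wins by always answering as a correct filling does.

($\Leftarrow$) Fix a finite-memory winning strategy. A *situation* $\sigma$ is a pair of a memory state and a port just named by Adam, which occurs in some play following the strategy. It determines a port $q(\sigma)$, an answer $o(\sigma),u(\sigma)$, and a next situation $\sigma w$ for each port $w$ that Adam may name next. We unfold the sketch along the strategy and then remove the memory in two steps.

*Unfolding.* Build a sketch containing $\iota$ and its lassos. For each situation $\sigma$ add a *front port* $\sigma^-$, a vertex $m_\sigma$, a *back port* $\sigma^+$, and a copy $o_\sigma$ of $o(\sigma)$ with its lassos. Connect them as follows:

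- the only option of $\sigma^-$ is $m_\sigma$, and there is an edge $(m_\sigma,1,\sigma^+)$;
- the options of $\sigma^+$ are all $o_\tau$ with $q(\tau)=q(\sigma)$;
- there are edges $(\iota,k,\sigma^-)$ for $k\in K_\iota(q(\sigma))$;
- there are edges $(o_\sigma,k,(\sigma w)^-)$ for $w\in V$ and $k\in K_{o(\sigma)}(w)$.

Give $\sigma^-$ the type $1$, and give $\sigma^+$ the type $u(\sigma)$ and the option $o_\sigma$. Every infinite path from $\iota$ that meets a port spells, up to factors $1$, a sequence of Definition 3.2 for a play won by Eve. So this filling is correct.

*Step 1: merging back ports.* Let $p_1,p_2$ be two back ports over the same original port. They have the same options. Add a new port $v$ with these options. Give each $p_i$ instead a single new option $e_i$, with an edge $(e_i,1,v)$. This is a test. Its split is fillable: give $p_i$ the type $1$, and fill $v_i$ as $p_i$ was filled before.

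By mergeability, the test has a correct filling. Let $t_i$ be its type at $p_i$. For every $m_\sigma$ with an edge to $p_i$, redirect that edge to $v$, and multiply the type at $\sigma^-$ on the right by $t_i$. Then delete $p_1,p_2,e_1,e_2$. Correctness is preserved, because $m_\sigma$ is entered only from $\sigma^-$. The port $v$ now serves as a single back port in place of two.

Repeating this gives a correctly filled sketch $G'$ with one back port $q^+$ for each $q\in V$. Let $o_{\sigma_q}$ be the option that it chooses. This is a copy of the option $o^q=o(\sigma_q)$ of $q$.

*Step 2: merging front ports.* Let $\mathcal F$ be a family of pairs $(w,S)$ with $w\in V$ and $\emptyset\ne S\subseteq V$. Define a sketch $G[\mathcal F]$ containing:

- the vertex $\iota$ with its lassos;
- for each $q\in V$, a port $q^+$ whose only option is a private copy $e_q$ of $o^q$ with its lassos, and a vertex $m_q$ with an edge $(m_q,1,q^+)$;
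- for each $(w,S)\in\mathcal F$, a port $w^S$ whose only option is $m_w$;
- edges $(\iota,k,w^S)$ for $k\in K_\iota(w)$, and edges $(e_q,k,w^S)$ for $q\in S$ and $k\in K_{o^q}(w)$.

Informally, $w^S$ is a front port of $w$ shared by the callers in $S$.

Start with the family of all pairs $(w,\{q\})$. Give $q^+$ its type in $G'$, and give $w^{\{q\}}$ the type of $(\sigma_qw)^-$ in $G'$. Every path from $\iota$ has a counterpart in $G'$ with the same labels, so this filling is correct.

Now suppose that $G[\mathcal F]$ is fillable and that $\mathcal F$ contains $(w,S\cup\{a\})$ and $(w,S\cup\{b\})$, for distinct $a,b\notin S$. Add the pair $(w,S\cup\{a,b\})$, if it is absent. The new sketch is a test with
$$p_1=a^+,\qquad p_2=b^+,\qquad v=w^{S\cup\{a,b\}}.$$
Its split is $G[\mathcal F]$ with one extra copy of $w^{S\cup\{a\}}$ and one of $w^{S\cup\{b\}}$. Filling each copy like its original is correct. By mergeability, the new sketch is fillable.

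By induction on $|S|$, all pairs can be added. In a correct filling of the final sketch, delete all ports $w^S$ with $S\ne V$. In the input sketch, give each port $w$ the option $o^w$ and the product of the types at $w^V$ and $w^+$. The two filled graphs have the same label sequences up to regrouping, so the input sketch is fillable. ∎

*Proof of Theorem 1.1, part 2.* By Lemma 1.2 the problem is equivalent to fillability, which is in NP. Lemma 3.3 gives a polynomial algorithm for mergeable claims, and Lemma 3.2 gives hardness for all others. By Lemma 3.1, mergeability can be decided by checking finitely many tests. ∎

## 4 Contract computation

The constraints of [1] describe the effect of replacing one box while the others stay unspecified. Developers who work at the same time need contracts that guarantee the claim jointly, and that each of them can meet.

**Definition 4.1 (Contracts).** A *contract* for a box assigns a language over $\Sigma$ to each pair of an entry and an exit. A replacement *obeys* it if it connects each pair only by words of that language. A family of contracts, one per box, is:

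- *sound* if every implementation whose replacements obey it satisfies $\varphi$;
- *realizable* if every contract is obeyed by some replacement of the chosen kind, total or non-blocking;
- *maximal* if it is sound, and adding any further word to any of its languages destroys soundness.

**Theorem 4.1 (Contract computation complexity).** *Fix an ω-regular claim and one of the two kinds of replacement. An IBA has a sound and realizable family of contracts exactly when it is a positive instance of the corresponding completion problem. In the polynomial cases of Theorem 1.1, a realizable and maximal family can be computed in polynomial time for every positive instance. Its languages belong to a finite set of regular languages that depends only on the claim.*

*Proof.* A sound and realizable family yields a suitable implementation by definition.

Conversely, take a positive instance and its sketch from Lemma 1.2. Turn the gaps into edges one at a time, always choosing an option and a type in $h(\Sigma^*)$ that leave the sketch fillable. Such a choice exists, because erasing $\sharp$ preserves goodness. This takes polynomially many calls to the decision procedure and gives a correct graph.

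Next consider in turn all triples $(\delta,t,\delta')$, where $\delta$ is an entry, $\delta'$ is an exit of the same box, and $t\in h(\Sigma^*)$. Add the triple as an edge whenever the graph remains correct. Assign to $(\delta,\delta')$ all words over $\Sigma$ whose type labels an edge from $\delta$ to $\delta'$. Only finitely many regular languages can arise in this way.

The chains of Lemma 1.2 for the initial filling obey these contracts, so the family is realizable. An accepting run of an obeying implementation leaves every replacement that it enters. It therefore follows a path of the final graph, so the family is sound.

Finally, any further word has a type whose edge was rejected. Adding that edge to the final graph also makes it incorrect. Replacements with one chain for each entry-to-exit edge, and one for the further word, obey the enlarged contracts and violate the claim. So the family is maximal. ∎
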